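# Policy Learning with μ-Resets Has a Sharp Threshold at Pushforward Concentrability Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning with a realizable policy class, $A$ actions, horizon $H$, and a reset distribution of pushforward concentrability $C$. Li [Li26] characterized the sample complexity of this problem as $\exp(\Theta(\sqrt H))$ for constant $C\ge 8$. We determine exactly for which $C$ this rate holds. For fixed $A$ and every $C<3$, polynomially many trajectories suffice. For every $C\ge3$, the sample complexity lies between $\exp\big(2\sqrt{H\ln A\ln(C-1)}\big)$ and $\exp\big(2\sqrt{H\ln A\ln C}\big)$, up to polynomial factors. The lower bound applies to randomized and improper learners.

## 1 Introduction

A reinforcement learner has an easier task if it can start its episodes at well-chosen states. Kakade and Langford [KL02] formalized this kind of access.

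**Definition 1 (μ-resets).** There is a distribution $\mu_h$ over the states of each layer $h\in[H]$, and $\mu_1$ is the initial distribution. In each episode the learner names a layer $h$, is placed at a state drawn from $\mu_h$, and acts until the horizon.

We ask how many such trajectories are needed to find an $\varepsilon$-optimal policy with the help of a policy class $\Pi$.

Conservative Policy Iteration [KL02] and Policy Search by Dynamic Programming (PSDP) [BKSN03] need only polynomially many when $\mu$ has good coverage and $\Pi$ is closed under policy improvement. Krishnamurthy, Li and Sekhari [KLS25] proved an exponential lower bound for arbitrary classes. They asked what happens when $\Pi$ is *realizable*, meaning that it contains a policy $\pi^\star$ that is optimal from every state. Li [Li26] showed that the problem stays exponential in $H$ under all-policy concentrability, but becomes subexponential under the following condition.

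**Definition 2 (pushforward concentrability).** The resets have pushforward concentrability at most $C$ if $P(y\mid x,a)\le C\mu_{h+1}(y)$ for all $h<H$, all states $x$ in layer $h$, all actions $a$ and all $y$.

Li's algorithm BlockPSDP uses $(AC)^{2\sqrt H}$ trajectories, up to polynomial factors. Li also gives a $2^{\Omega(\sqrt H)}$ lower bound for proper deterministic learners at $A=2$ and $C=8$.

*Notation.* The MDP has finite layers $\mathcal X_1,\dots,\mathcal X_H$ and an action set $\mathcal A$ of size $A\ge2$. Rewards are nonnegative and sum to at most $1$ along every trajectory. The class $\Pi$ is finite and consists of deterministic policies. Throughout, $\varepsilon,\delta\in(0,1)$.

**Our results.** The $\exp(\Theta(\sqrt H))$ rate begins exactly at $C=3$. Table 1 compares our bounds with the earlier ones.

| | $C<3$ | $C\ge3$ |
|---|---|---|
| Upper bound [Li26] | $(AC)^{2\sqrt H}$ | $(AC)^{2\sqrt H}$ |
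| Lower bound [Li26] | none | $2^{\Omega(\sqrt H)}$ for $C\ge8$ |
| Upper bound (Theorems 1, 2) | $H^{O_A(1/(3-C))}$ | $\exp\big(2\sqrt{H\ln A\ln C}\big)$ |
| Lower bound (Theorem 3) | $2^{\Omega(\min\{\sqrt H,\,1/(3-C)\})}$ | $\exp\big(2\sqrt{H\ln A\ln(C-1)}\big)$ |

*Table 1: Sample complexity under realizability at constant accuracy, omitting factors polynomial in $H$, $A$, $C$ and $\ln|\Pi|$.*

**Theorem 1 (Upper bound for $C<3$).** *Suppose $\Pi$ is realizable and the pushforward concentrability is at most $C<3$. There is an algorithm that, with probability at least $1-\delta$, returns an $\varepsilon$-optimal policy from at most*
$$\Big(\frac{2H}{\varepsilon}\Big)^{c_A/(3-C)}\ln\frac{2|\Pi|}{\delta}$$
*trajectories, where $c_A$ depends only on $A$.*

The next two theorems describe what happens at and above the threshold.

**Theorem 2 (Upper bound for general $C$).** *For every $C>1$, the same guarantee can be achieved with*
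$$O\Big(\frac{AH^3}{\varepsilon^2}\,e^{2\sqrt{H\ln A\ln C}}\,\ln\frac{2H|\Pi|}{\delta}\Big)\quad\text{trajectories.}$$

**Theorem 3 (Lower bounds).** *Let $\varepsilon\le1/8$. In each case below there are a class $\Pi$ with $|\Pi|\le A^H$, a known reset distribution, and a family of MDPs in which $\Pi$ is realizable and the pushforward concentrability is at most $C$. If an algorithm, possibly randomized and improper, uses at most $N$ trajectories and returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every MDP of the family, then $N$ obeys the stated bound.*

*(a) If $C\ge3$ and $e^{2\sqrt{H\ln A\ln(C-1)}}\ge16AC^2$, then*
$$N=\Omega\Big(\frac{e^{2\sqrt{H\ln A\ln(C-1)}}}{AC^2H^3\varepsilon^2}\Big).$$

*(b) If $C<3$ and $L:=\big\lfloor\min\{\sqrt H,\frac1{6(3-C)}\}\big\rfloor\ge4$, then $N=\Omega\big(2^L/(L^2\varepsilon^2)\big)$.*

Fix $A$ and $\varepsilon\le1/8$, and consider classes of size at most $A^H$. Three conclusions follow.

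1. For fixed $C$, the minimax sample complexity is polynomial in $H$ **if and only if $C<3$**.
2. For fixed $C\ge3$, its logarithm is $\Theta(\sqrt{H\ln A\ln C})$, and the leading constants in the two bounds agree as $C\to\infty$. At Li's parameters $A=2$, $C=8$, and for large $H$, the complexity lies between $2^{3.35\sqrt H}$ and $2^{3.47\sqrt H}$. The previous upper bound was $2^{8\sqrt H}$.
3. As $C$ increases to $3$, its logarithm is $\min\{\sqrt H,1/(3-C)\}$ up to a factor $O(\ln H)$.

We do not close the gap between $C-1$ and $C$. Theorem 1 is a statistical result: $c_A$ is large, and the algorithm is not computationally efficient.

**Earlier ideas that we use.** Theorem 2 is Li's BlockPSDP with unequal blocks. Theorem 3 modifies Li's lock with real and decoy states, and uses the random decoders of [SDMMS21, KLS25]. Most of the new work is in Theorem 1. Its last phase follows the optimistic elimination scheme of OLIVE [JKALS17], and tests flow equations against functions as in [LLTZ18, UHJ20]. Sekhari et al. [SDMMS21] also predict long rollouts from short ones, but they assume a time-homogeneous kernel of low rank.

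## 2 Polynomial Upper Bound below Concentrability Three

This section proves Theorem 1. We may assume $2\le C<3$, and we put $\kappa=(C-1)/2<1$.

**Algorithm.** When $C<3$, a chain that follows $\pi^\star$ for logarithmically many steps remembers essentially one real number about its past. If nearby resets can vary that number, the current state distribution is an affine combination of distributions that short experiments can reach. We call such layers *checkpoints*. At the other, *hidden*, layers, short experiments determine the advantages of $\pi^\star$. The algorithm has three phases.

1. Build a short list of guesses for the optimal value function near each layer.
2. Turn the guesses into *bridges*, which are policies that cross stretches of hidden layers almost optimally.
3. Search optimistically over ways of joining checkpoints by bridges.

The learner never needs to know which layers are hidden.

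**Preliminaries.** Add a terminal layer $H+1$ of value zero. For $s\le t$, let $P^\pi_{s:t}$ be the kernel of $\pi$ from layer $s$ to layer $t$, and let $R^\pi_{s:t}(x)$ be its expected reward in layers $s,\dots,t-1$. Define
$$T^\pi_{s:t}f=R^\pi_{s:t}+P^\pi_{s:t}f,\qquad D^\pi_{s:t}=V^\star_s-T^\pi_{s:t}V^\star_t\ge0 .$$
These losses add up: $D^\pi_{s:v}=D^\pi_{s:t}+P^\pi_{s:t}D^\pi_{t:v}$. A superscript $\star$ stands for $\pi^\star$.

We write $\nu f$ for the integral of $f$ against $\nu$, and $\operatorname{osc}f=\max f-\min f$. For a signed measure $\sigma$ of total mass zero, $\|\sigma\|=\max_{0\le f\le1}\sigma f$. Kernels increase neither $\|\cdot\|$ nor $\operatorname{osc}$.

For $s<t$, a nonnegative measure of mass $b$ is mapped by $P^\pi_{s:t}$ to a measure at most $3b\mu_t$. Applying this to the two parts of $\sigma$ gives
$$|\sigma P^\pi_{s:t}f|\le3\|\sigma\|\,\mu_tf\qquad\text{for }f\ge0.\tag{1}$$
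We also use, on any interval of layers, the identity
$$\nu(T^\pi-T^{\pi'})f=\nu(T^\pi-T^{\pi'})g+\nu(P^\pi-P^{\pi'})(f-g).\tag{2}$$

**Lemma 1 (Importance sampling; cf. [KMN99]).** *Fix a reset layer, a set $I$ of at most $L$ layers, a policy $\beta$, a finite class $\Gamma$ of deterministic policies, and $\xi\in(0,1]$. For $\pi\in\Gamma$, consider following $\pi$ on $I$ and $\beta$ elsewhere. With probability $1-\delta$, one can estimate the expected reward of every such policy on every interval of layers to within $\xi$, using $O(A^L\xi^{-2}\ln(2H|\Gamma|/\delta))$ trajectories.*

*Proof.* Act uniformly on $I$ and follow $\beta$ elsewhere. Multiply the observed reward by $A^{|I|}$ if the actions on $I$ match $\pi$, and by zero otherwise. This estimate is unbiased, and its range and second moment are at most $A^L$. Apply Bernstein's inequality and a union bound. ∎

The next lemma is where the strict inequality $C<3$ enters.

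**Lemma 2 (Areas contract).** *Let $Q=P^\pi_{s:s+j}$. For measures $\sigma,\sigma'$ of mass zero and functions $f,g$,*
$$\big|(\sigma Qf)(\sigma'Qg)-(\sigma Qg)(\sigma'Qf)\big|\le2\kappa^j\,\|\sigma\|\,\|\sigma'\|\operatorname{osc}f\operatorname{osc}g .$$

*Proof.* Let $p$ be any distribution on a layer $h$ and let $P=P^\pi_{h:h+1}$. As an operator from $L^2(pP)$ to $L^2(p)$, the kernel $P$ has squared Hilbert–Schmidt norm
$$\sum_{x,y}\frac{p(x)P(y\mid x)^2}{(pP)(y)}\le\sum_yC\mu_{h+1}(y)=C .$$
It preserves the constant $1$ and maps mean-zero functions to mean-zero functions. On the latter, its squared singular values therefore sum to at most $C-1$, so the largest two have product at most $\kappa$. Hence $P$ multiplies the area spanned by two mean-zero functions by at most $\kappa$.

Normalize $\|\sigma\|=\|\sigma'\|=1$ and take $p=(|\sigma|+|\sigma'|)/4$. Center $f$ and $g$ under $pQ$, which leaves the determinant unchanged. Their norms are then at most half their oscillations. Applying the first paragraph $j$ times, $Qf$ and $Qg$ span area at most $\kappa^j\operatorname{osc}f\operatorname{osc}g/4$ in $L^2(p)$. The densities $\sigma/p$ and $\sigma'/p$ have squared norms at most $8$, so they span area at most $8$. The determinant is at most the product of the two areas. ∎

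**Lemma 3 (Factorization).** *Let $2\le t\le H$, and let $\Phi\ge0$ satisfy $\mu_t\Phi=1$. There is a linear map $\mathsf K$ from $L^2(\Phi\mu_t)$ to a Euclidean space, of Hilbert–Schmidt norm at most $7\sqrt A$, with the following property. For every $\nu=\mu_hP^\pi_{h:t}$ with $h\le t$, there is a vector $w_\nu$ of norm at most $1$ such that $\nu(\Phi f)=\langle w_\nu,\mathsf Kf\rangle$ for all $f$.*

*Proof.* On $(\mathcal X_{t-1}\times\mathcal A)\cup\{*\}$, define the measure $\bar\mu(x,a)=\mu_{t-1}(x)$, $\bar\mu(*)=1$, and set $P(\cdot\mid*)=\mu_t$. Let
$$\mathsf Kf(z)=\sqrt3\sum_yP(y\mid z)\Phi(y)f(y),$$
viewed in $L^2(\bar\mu)$. The kernel of $\mathsf K$ with respect to $\Phi\mu_t$ is at most $3\sqrt3$. Its squared Hilbert–Schmidt norm is thus at most $27(A+1)\le49A$. Each $\nu$ is a mixture of the rows $P(\cdot\mid z)$ whose mixing law has a density $u\le3$ with respect to $\bar\mu$. Take $w_\nu=u/\sqrt3$. ∎

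**Parameters and short experiments.** Set
$$r=\frac{\varepsilon}{72H^2},\quad\rho=\frac r{1000},\quad\eta=\frac\rho{2H},\quad\gamma=\frac\varepsilon{4H},\quad n_0=\Big\lceil\Big(\frac{2520\sqrt A}{\eta\gamma}\Big)^2\Big\rceil,\quad\zeta=\frac\gamma{40n_0}.$$
Let $m$ and $n$ be the least integers with $2\kappa^{m-1}\le10^{-5}$ and $2^{1-n}\le\eta\zeta^2$, and let $\ell=mn$. Then $m=O(1/(3-C))$, $n=O(\ln(2AH/\varepsilon))$ and $2\kappa^\ell\le\eta\zeta^2$.

Let $k=18000A$. Define $\Pi^+$ to be the class of policies that, on each layer separately, have the form
$$x\mapsto\begin{cases}\pi(x)&\text{if }\pi(x)\in\{\pi_1(x),\dots,\pi_k(x)\},\\ \pi'(x)&\text{otherwise,}\end{cases}\qquad\pi,\pi',\pi_1,\dots,\pi_k\in\Pi .$$
This class contains $\Pi$, is closed under layerwise concatenation, and has $\ln|\Pi^+|\le H(k+2)\ln|\Pi|$. For a function $f$ on layer $t$, put
$$\mathcal N_{s,t}=\{\mu_hP^\pi_{h:t}:s\le h\le t,\ \pi\in\Pi^+\},\qquad[f]_s=\max_{\nu,\nu'\in\mathcal N_{s,t}}(\nu-\nu')f .$$
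The seminorm $[f]_s$ is nonincreasing in $s$, and $[P^\pi_{t:v}f]_s\le[f]_s$ for $\pi\in\Pi^+$.

To *check* an inequality $z\le b$, the learner estimates $z$ to within $b/2$ and accepts if the estimate is at most $3b/2$. So a true inequality passes, and passing implies $z\le2b$.

In the first two phases every threshold is at least $2\rho$. Every checked quantity is a maximum of signed sums of at most four expected rewards, each collected by a policy in $\Pi^+$ within $4\ell$ steps of a reset. One application of Lemma 1 per reset layer, with $L=4\ell$ and $\xi=\rho/4$, therefore supports all these checks. We assume from now on that all estimates are accurate.

**Checkpoints.** For $5\ell<t\le H$, define
$$\tau_t=\max_{x,y}\big\|P^\star_{t-2\ell:t}(\cdot\mid x)-P^\star_{t-2\ell:t}(\cdot\mid y)\big\|,\qquad\chi_t=\max_{\nu,\nu'\in\mathcal N_{t-5\ell,t-\ell}}\big\|(\nu-\nu')P^\star_{t-\ell:t}\big\| .$$
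Such a layer is *hidden* if $\tau_t>\zeta$ and $\chi_t<\eta\tau_t$, and is a *checkpoint* otherwise. Layers $1$ and $H+1$ also count as checkpoints.

**Lemma 4.** *Let $5\ell<t\le H$ be a checkpoint, and let $d=pP^\star_{t-2\ell:t}$ for a distribution $p$. There are $\nu_0,\nu_1,\nu_2\in\mathcal N_{t-5\ell,t}$ and $|\alpha|\le1/\eta$ with $\|d-\nu_0-\alpha(\nu_1-\nu_2)\|\le\zeta$.*

*Proof.* Take $\nu_0=\mu_{t-2\ell}P^\star_{t-2\ell:t}$, so that $\|d-\nu_0\|\le\tau_t$. If $\tau_t\le\zeta$, take $\alpha=0$.

Otherwise $\chi_t\ge\eta\tau_t>\eta\zeta$. Put $Q=P^\star_{t-\ell:t}$. Choose $\sigma=\nu-\nu'$ and $0\le f\le1$ with $\sigma Qf=\chi_t$, and let $\nu_1=\nu Q$ and $\nu_2=\nu'Q$. We can write $d-\nu_0=\sigma'Q$ with $\|\sigma'\|\le1$. Set $\alpha=\sigma'Qf/\chi_t$, so that $|\alpha|\le\tau_t/\chi_t\le1/\eta$. For every $0\le g\le1$, Lemma 2 gives $|\sigma'Qg-\alpha\sigma Qg|\le2\kappa^\ell/\chi_t\le\zeta$. ∎

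**Phase 1: listing the optimal value.** The learner runs the following procedure for each $5\ell<t\le H$. Within this phase, $[\cdot]$ means $[\cdot]_{t-5\ell}$.

Let $u_i=t-\ell-im$ for $0\le i\le n$, so the index runs backward in time. Abbreviate $P^\pi_{u_i:u_{i-1}}$ to $P_i^\pi$, and likewise for $T$ and $D$. Put $V_i=V^\star_{u_i}$ and $D^\pi_0=0$. For $\pi,\pi'\in\Pi$, define
$$Z_0^{\pi,\pi'}=0,\qquad Z_i^{\pi,\pi'}=T_i^\pi Z_{i-1}^{\pi',\pi},\qquad W_i^\pi=Z_i^{\pi,\pi}=R^\pi_{u_i:u_0}.$$
Thus $Z_i^{\pi,\pi'}$ is the reward collected before layer $u_0$ by alternating between $\pi$ and $\pi'$ every $m$ steps.

A *schedule* is a sequence $\rho_i=2^{j_i-i}$, with integers $0=j_0\le\dots\le j_n\le n$, such that $\rho_n\le\rho$. There are at most $4^n$ schedules, and each has $\rho_{i-1}\le2\rho_i$. Let $i_*$ be the first index with $\rho_{i_*}\le\rho$. Since $n\le H$ here, we have $i\eta\le\rho/2\le\rho_i$ for all $i\le i_*$.

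For each schedule, begin with the single *cell* $\Pi$ at level $0$. For $i=1,\dots,i_*$, process every cell $\mathcal C$ of level $i-1$ in three steps.

1. A policy $\pi\in\mathcal C$ *survives* if it passes the checks
$$[W_i^\pi-Z_i^{\pi,\pi'}]\le4\rho_i\qquad\text{for all }\pi'\in\mathcal C,\tag{3}$$
$$\mu_h\big(T^{\pi'}_{h:u_{i-1}}-T^\pi_{h:u_{i-1}}\big)W^\pi_{i-1}\le4\rho_i\qquad\text{for all }\pi'\in\Pi^+,\ h\in\{u_i,u_i+1\}.\tag{4}$$
2. While there are unassigned survivors, pick one as a *center* $\bar\pi$. Form a cell of level $i$ from $\bar\pi$ and all unassigned survivors that pass the check $[W_i^\pi-W_i^{\bar\pi}]\le225\rho_i$.
3. If $\mathcal C$ has produced more than $B$ cells, discard them all. The constant $B=B(A)$ is chosen in the proof below.

For each center $\bar\pi$ remaining at level $i_*$, add the pair $(u_{i_*},W^{\bar\pi}_{i_*})$ to the list for $t$. This list has at most $(4B)^n$ entries.

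**Lemma 5.** *If $t$ is hidden, its list contains a pair $(u,F)$ with $t-2\ell\le u\le t-\ell$ and $[V^\star_u-F]_{t-5\ell}\le r$.*

*Proof.* We choose a schedule and show that the cell containing $\pi^\star$ is never lost.

*Step 1: the schedule.* Choose $0\le f\le1$ on layer $t$ with $\operatorname{osc}(P^\star_{t-2\ell:t}f)=\tau_t$. Let $f_h=P^\star_{h:t}f$ and $\omega_i=\operatorname{osc}f_{u_i}$. Then $1\ge\omega_0\ge\dots\ge\omega_n=\tau_t>\zeta$. Take $j_i=\lceil\log_2(\omega_0/\omega_i)\rceil$. This gives a schedule because $\rho_n\le2^{1-n}/\zeta\le\rho$. It also satisfies $\omega_{i-1}/\omega_i\le4\rho_i/\rho_{i-1}$.

Let $\Sigma_i$ be the set of differences of two members of $\mathcal N_{t-5\ell,u_i}$. Since $t$ is hidden, $|\sigma f_{u_i}|\le\chi_t\le\eta\omega_i$ for all $\sigma\in\Sigma_i$. Let $\sigma'$ be a difference of two point masses with $\sigma'f_{u_i}=\omega_i$, and let $Q_i=P^\star_{u_i:u_{i-1}-1}$. Apply Lemma 2 to $f_{u_{i-1}-1}$ and any $0\le g\le1$. It gives
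$$\omega_i|\sigma Q_ig|\le\eta\omega_i+10^{-5}\|\sigma\|\omega_{i-1}.$$
Therefore
$$\|\sigma Q_i\|\le4\cdot10^{-5}\,\frac{\rho_i}{\rho_{i-1}}\|\sigma\|+\eta\qquad\text{for }\sigma\in\Sigma_i.\tag{5}$$

We prove by induction on $i\le i_*$ that some cell $\mathcal C_i$ of level $i$ contains $\pi^\star$, and that every $\pi\in\mathcal C_i$ satisfies:

- (I1) $|\sigma(V_i-Z_i^{\star,\pi})|\le\rho_i\|\sigma\|+i\eta$ for all $\sigma\in\Sigma_i$;
- (I2) $[V_i-W_i^\pi-D_i^\pi]\le12\rho_i$;
- (I3) $\mu_{u_i}D_i^\pi\le2000\rho_i$;
- (I4) $[V_i-W_i^\pi]\le902\rho_i$.

Note that (I1) implies $[V_i-Z_i^{\star,\pi}]\le2\rho_i$. All four statements hold at $i=0$ because $\rho_0=1$. Now let $i\ge1$.

*Step 2: (I1) holds for every $\pi\in\mathcal C_{i-1}$.* Let $y=\|\sigma Q_i\|$. We have
$$\sigma(V_i-Z_i^{\star,\pi})=\sigma P_i^\star(V_{i-1}-Z_{i-1}^{\pi,\star}).$$
The function on the right takes values in $[0,1]$, so this quantity is at most $y$ in absolute value. With (5), that settles $i=1$. For $i\ge2$,
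$$V_{i-1}-Z^{\pi,\star}_{i-1}=D^\pi_{i-1}+P^\pi_{i-1}(V_{i-2}-Z^{\star,\pi}_{i-2}).$$
By (1) and (I3), the first term contributes at most $6000\rho_{i-1}y$. By (I1) at level $i-2$, the second contributes at most $\rho_{i-2}y+(i-2)\eta$. Combining the two bounds and using (5),
$$|\sigma(V_i-Z_i^{\star,\pi})|\le\min\{1,6002\rho_{i-1}\}\,y+(i-2)\eta\le\rho_i\|\sigma\|+i\eta .$$

*Step 3: $\pi^\star$ survives.* By Step 2, both $W_i^\star$ and $Z_i^{\star,\pi'}$ are within $2\rho_i$ of $V_i$ in the seminorm. This gives (3). Optimality gives $(T^{\pi'}-T^\star)V_{i-1}\le0$. So by (2), the left side of (4) is at most $[V_{i-1}-W^\star_{i-1}]\le2\rho_{i-1}\le4\rho_i$.

*Step 4: every survivor $\pi$ satisfies (I2) and (I3).* Write
$$V_i-W_i^\pi-D_i^\pi=P_i^\pi(V_{i-1}-Z_{i-1}^{\star,\pi})+(Z_i^{\pi,\star}-W_i^\pi).$$
By (I1) and check (3), its seminorm is at most $2\rho_{i-1}+8\rho_i\le12\rho_i$. Next, use (2), check (4) with $\pi'=\pi^\star$, and (I4) at level $i-1$. For $h\in\{u_i,u_i+1\}$ they give
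$$\mu_hD^\pi_{h:u_{i-1}}=\mu_h\big(T^\star_{h:u_{i-1}}-T^\pi_{h:u_{i-1}}\big)V_{i-1}\le8\rho_i+902\rho_{i-1}\le2000\rho_i.\tag{6}$$

*Step 5: the losses of the survivors nearly have a common envelope.* Put $h=u_i$ and $a^\pi=D^\pi_{h:h+1}\le D_i^\pi$. There are survivors $\pi_1,\dots,\pi_k$ such that, for every survivor $\pi$, the set
$$E_\pi=\{x\in\mathcal X_h:\pi(x)\notin\{\pi_1(x),\dots,\pi_k(x)\}\}$$
has $\mu_h(E_\pi)\le1/18000$. To find them, add violating survivors one at a time. Each addition raises the expected number of covered actions by more than $1/18000$, and that number is at most $A$. Pad with repetitions if necessary.

Fix a survivor $\pi$. Let $\pi'\in\Pi^+$ agree with $\pi^\star$ on $E_\pi$ and with $\pi$ at all other states. Let $\sigma=\mu_h(P^{\pi'}_{h:h+1}-P^\pi_{h:h+1})$. By (2) and check (4),
$$\begin{aligned}\mu_h(1_{E_\pi}a^\pi)&=\mu_h\big(T^{\pi'}_{h:h+1}-T^\pi_{h:h+1}\big)V^\star_{h+1}\\&\le8\rho_i+\sigma\Big(D^\pi_{h+1:u_{i-1}}+P^\pi_{h+1:u_{i-1}}(V_{i-1}-W^\pi_{i-1})\Big).\end{aligned}$$
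By (I2), replacing $V_{i-1}-W^\pi_{i-1}$ with $D^\pi_{i-1}$ changes this by at most $24\rho_i$. After the replacement both terms in parentheses are nonnegative, and $\|\sigma\|\le1/18000$, with $\sigma\le3\mu_{h+1}/18000$. By (1), (6) and (I3), the two terms contribute at most $3\cdot2000(\rho_i+\rho_{i-1})/18000\le\rho_i$. So $\mu_h(1_{E_\pi}a^\pi)\le33\rho_i$, and coverage gives $[1_{E_\pi}a^\pi]\le99\rho_i$.

Let $\varphi^\pi=D_i^\pi-1_{E_\pi}a^\pi$. Then
$$[V_i-W_i^\pi-\varphi^\pi]\le111\rho_i,\qquad0\le\varphi^\pi\le\Phi:=\sum_{j=1}^ka^{\pi_j}+6000\rho_i .\tag{7}$$
The envelope holds because $a^\pi(x)$ equals some $a^{\pi_j}(x)$ outside $E_\pi$, and $P^\pi_{h:h+1}D^\pi_{h+1:u_{i-1}}\le6000\rho_i$ pointwise by (6). Also by (6), $\mu_h\Phi\le b\rho_i$ with $b=2000(k+3)$.

*Step 6: there are few centers.* Distinct centers satisfy $[W_i^\pi-W_i^{\pi'}]>225\rho_i$, so $[\varphi^\pi-\varphi^{\pi'}]>\rho_i$ by (7). Apply Lemma 3 to $\Phi/\mu_h\Phi$. It gives
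$$[\varphi^\pi-\varphi^{\pi'}]\le2b\rho_i\,\big\|\mathsf K(\varphi^\pi/\Phi)-\mathsf K(\varphi^{\pi'}/\Phi)\big\|_2 .$$
The centers thus yield a $1/(2b)$-separated subset of the image of the unit ball under $\mathsf K$.

By the singular value decomposition, for every $d$ this image lies within distance $7\sqrt{A/d}$ of a ball of radius $7\sqrt A$ and dimension at most $d$. Choose $d$ with $7\sqrt{A/d}\le1/(8b)$. The projected points are then $1/(4b)$-separated, so by volume there are at most $B:=(1+56b\sqrt A)^d$ of them. This number depends only on $A$.

Hence the new cell $\mathcal C_i$ containing $\pi^\star$ is not discarded. Its members are within $450\rho_i$ of its center, and $[V_i-W_i^\star]\le2\rho_i$. This gives (I4) and completes the induction. At level $i_*$, (I4) proves the lemma, since $902\rho\le r$. ∎

**Phase 2: bridges.** Take any listed pair $(u,F)$ and any $q\ge1$ with $u-q\ell>5\ell$. Let $v_i=u-i\ell$ for $0\le i\le q$. In this phase $P_i^\pi$, $T_i^\pi$ and $D_i^\pi$ refer to the interval $v_i:v_{i-1}$, with $V_i=V^\star_{v_i}$ and $D_0^\pi=0$. Put $G_0^\pi=F$, and $G_i^\pi=R^\pi_{v_i:v_{i-1}}$ for $i\ge1$.

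The learner looks for a policy $\pi\in\Pi$ that passes, for all $1\le i\le q$ and $\pi'\in\Pi$, the checks
$$[P_i^\pi G^{\pi'}_{i-1}]_{v_i-2\ell}\le r,\qquad\max_{\nu\in\mathcal N_{v_i-\ell,v_i}}\nu(T_i^{\pi'}-T_i^\pi)G^\pi_{i-1}\le r.\tag{8}$$
If there is one, it records one such policy as a *bridge*. Let $\mathcal B$ contain all recorded bridges and one arbitrary member of $\Pi$. Then $|\mathcal B|\le1+H^2(4B)^n$.

**Lemma 6 (Error propagation).** *Suppose $v_0,\dots,v_q$ are hidden and $[V^\star_u-F]_{u-3\ell}\le r$. Then a bridge $\pi$ is recorded, and $\mu_{v_i}D_i^\pi\le6ir$ for all $i\le q$.*

*Proof.* Since $v_{i-1}$ is hidden,
$$[P_i^\star f]_{v_i-4\ell}\le\eta\le r\qquad\text{for }0\le f\le1.\tag{9}$$
For $i\ge1$ we have $V_i-G_i^\star=P_i^\star V_{i-1}$. So $[V_i-G_i^\star]_{v_i-3\ell}\le r$ for all $0\le i\le q$. The policy $\pi^\star$ now passes the first check by (9), and the second by (2) and optimality.

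Let $\pi$ be any policy that passes. For $i\ge1$,
$$V_i-G_i^\pi-D_i^\pi=P_i^\pi G^\star_{i-1}+P_i^\pi(V_{i-1}-G^\star_{i-1}).$$
Hence $[V_i-G_i^\pi-D_i^\pi]_{v_i-2\ell}\le3r$. The same bound holds at $i=0$ by hypothesis. For $\nu\in\mathcal N_{v_i-\ell,v_i}$, identity (2) and the second check give
$$\begin{aligned}\nu D_i^\pi&\le2r+\nu(P_i^\star-P_i^\pi)(V_{i-1}-G^\pi_{i-1})\\&\le5r+\nu(P_i^\star-P_i^\pi)D^\pi_{i-1}\le6r+\mu_{v_i}P_i^\star D^\pi_{i-1}.\end{aligned}$$
The last step uses $D^\pi_{i-1}\ge0$ and (9). Since $\mu_{v_i}P_i^\star\in\mathcal N_{v_{i-1}-\ell,v_{i-1}}$, induction yields $\nu D_i^\pi\le6ir$. ∎

**Phase 3: optimistic search.** A *plan* consists of three objects:

- layers $1=t_0<t_1<\dots<t_J=H+1$, with $t_j>5\ell$ for $0<j<J$;
- a policy $\pi\in\Pi^+$ that, on each interval $[t_{j-1},t_j)$, agrees with one member of $\mathcal B$ outside the first $6\ell$ and the last $3\ell$ layers;
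- signed measures $\lambda_0=\mu_1$ and, for $0<j<J$, $\lambda_j=\nu_0+\alpha(\nu_1-\nu_2)$ with $\nu_0,\nu_1,\nu_2\in\mathcal N_{t_j-5\ell,t_j}$ and $|\alpha|\le1/\eta$.

Its *predicted value* and *residuals* are
$$U=\sum_{j=1}^J\lambda_{j-1}R^\pi_{t_{j-1}:t_j},\qquad\sigma_j=\lambda_j-\lambda_{j-1}P^\pi_{t_{j-1}:t_j}\quad(0<j<J).$$
Telescoping the Bellman equation of $\pi$ gives
$$U-V^\pi=\sum_{0<j<J}\sigma_jV^\pi_{t_j}.\tag{10}$$

**Lemma 7.** *Some plan has $V^\pi\ge V^\star-\varepsilon/4$ and $\|\sigma_j\|\le2\zeta$ for all $j$.*

*Proof.* Let the $t_j$ be the checkpoints. Consider consecutive checkpoints $s<s'$. If $s'-s\le9\ell$, follow $\pi^\star$ between them.

Otherwise every layer in $[s+5\ell,s')$ is hidden. Apply Lemma 5 to $t=s'-\ell$. We obtain a pair $(u,F)$ with $s'-3\ell\le u\le s'-2\ell$ and $[V^\star_u-F]_{u-3\ell}\le r$. Let $q\ge1$ be maximal with $u-q\ell\ge s+5\ell$. Follow the bridge from Lemma 6 on $[u-q\ell,u)$, and follow $\pi^\star$ on the rest of $[s,s')$.

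The resulting policy $\pi$ has the required form. It incurs loss only on the length-$\ell$ intervals of its bridges. There are at most $H$ of these, and by Lemma 6 and coverage each costs at most $18Hr$. The total is at most $18H^2r=\varepsilon/4$.

For $0<j<J$, the policy follows $\pi^\star$ during the $2\ell$ layers before $t_j$. Lemma 4 thus provides a $\lambda_j$ within $\zeta$ of the true state distribution of $\pi$ at $t_j$. The true distributions have zero residuals, so $\|\sigma_j\|\le2\zeta$. ∎

The learner runs $Hn_0$ rounds. In round $a$ it considers the plans that pass the checks
$$\big|\sigma_jV^{\pi^b}_{t_j}\big|\le2\zeta\qquad\text{for all }j\text{ and all earlier rounds }b<a.\tag{11}$$
Among them it selects one with the largest estimate of $U$, computed to within $H\zeta$, and calls its policy $\pi^a$. At the end it evaluates each $\pi^a$ to within $\varepsilon/8$ by ordinary rollouts and returns the best.

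**Lemma 8.** *In some round, the selected plan has $U-V^\pi\le\varepsilon/4$.*

*Proof.* Suppose not. By (10), each round has a layer in $[2,H]$ whose term exceeds $\gamma$. Some layer $t$ occurs in $n_0$ rounds, which we renumber $1,\dots,n_0$. Let $\sigma^a$ be the residual at $t$ in round $a$, and let $M_{ab}=\sigma^aV_t^{\pi^b}$. Then $M_{aa}>\gamma$, and (11) gives $|M_{ab}|\le4\zeta$ for $b<a$.

Each $\sigma^a$ is a linear combination of distributions covered by Lemma 3, with coefficients of total absolute value at most $6/\eta$. Taking $\Phi=1$ in that lemma, we can write $M=(6/\eta)X\mathsf KY$, where the rows of $X$ and the columns of $Y$ have norm at most $1$. The $i$-th singular values of $X$, $\mathsf K$ and $Y$ are at most $\sqrt{n_0/i}$, $7\sqrt{A/i}$ and $\sqrt{n_0/i}$.

We use the standard inequalities $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$ and $s_j(X+Y)\le s_j(X)+s_1(Y)$ [HJ91, Theorem 3.3.16]. Applying the first twice, with $i=\lceil j/3\rceil$, gives
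$$s_j(M)\le\frac{42\sqrt A}\eta\,n_0\,(3/j)^{3/2}\le\frac\gamma{10}\,(n_0/j)^{3/2}.$$
Let $M'$ be $M$ with its entries below the diagonal set to zero. Then $s_1(M-M')\le4\zeta n_0=\gamma/10$, so $s_j(M')\le(\gamma/5)(n_0/j)^{3/2}$. Since $n_0^{n_0}/n_0!\le e^{n_0}$,
$$\gamma^{n_0}<\det M'\le\big(e^{3/2}\gamma/5\big)^{n_0}<\gamma^{n_0},$$
a contradiction. ∎

**Proof of Theorem 1.** The plan of Lemma 7 always passes (11). By (10), its predicted value is at least $V^\star-\varepsilon/4-2H\zeta$. So every selected plan has $U\ge V^\star-\varepsilon/4-4H\zeta$, where $4H\zeta\le\varepsilon/40$. Lemma 8 and the final evaluation each lose at most $\varepsilon/4$ more. The output is therefore $\varepsilon$-optimal.

It remains to count the trajectories of Phase 3. The required accuracies follow from estimating, to within $\eta\zeta/6$, the quantities
$$\nu R^\pi_{t_{j-1}:t_j},\qquad\nu P^\pi_{t_{j-1}:t_j}V^{\pi^b}_{t_j},\qquad\nu'V^{\pi^b}_{t_j},$$
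where $\nu$ and $\nu'$ range over the distributions allowed in $\lambda_{j-1}$ and $\lambda_j$. Each is an expected reward in an experiment that follows a policy from $\Pi^+$ on at most $5\ell+6\ell+3\ell=14\ell$ layers. On the other layers it follows one member of $\mathcal B$ or the known policy $\pi^b$.

We apply Lemma 1 with fresh data for each reset layer, pair of endpoints, member of $\mathcal B$ and round. After a union bound, the three phases together use at most
$$A^{14\ell}(4B)^n\operatorname{poly}(A,H,1/\varepsilon,\ln B)\,\ln(2|\Pi|/\delta)$$
trajectories. Since $n=O(\ln(2AH/\varepsilon))$ and $\ell=O(n/(3-C))$, this is the claimed bound. ∎

## 3 Upper Bound under General Pushforward Concentrability

We now prove Theorem 2. In BlockPSDP, an error in block $k$ is amplified by $C^{k-1}$, so later blocks must be learned more accurately. We shorten them until all blocks have about the same cost.

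**Algorithm.** Let $X=2\sqrt{H\ln A\ln C}$. For each $k\ge1$ with $2(k-1)\ln C<X$, set
$$L_k=\Big\lceil\frac{X-2(k-1)\ln C}{\ln A}\Big\rceil,\qquad\xi_k=\frac{\varepsilon}{2HC^{k-1}}.$$
Comparison with an integral gives $\sum_kL_k\ge X^2/(4\ln A\ln C)=H$. Divide the horizon into consecutive blocks of these lengths, stopping at layer $H$. Let $K\le H$ be the number of blocks, let $s_k$ be the first layer of block $k$, and let $s_{K+1}=H+1$.

For $k=K,\dots,1$, apply Lemma 1 from $\mu_{s_k}$ with accuracy $\xi_k$, exploring on block $k$ and following the learned policy $\widehat\pi$ afterwards. On block $k$, let $\widehat\pi$ be the member of $\Pi$ with the largest estimated return.

**Proof of Theorem 2.** Let $e_k=\mu_{s_k}(V^\star_{s_k}-V^{\widehat\pi}_{s_k})$ and $e_{K+1}=0$. As in [Li26, Lemma 1], with the operators taken over block $k$,
$$e_k=\mu_{s_k}(T^\star-T^{\widehat\pi})V^{\widehat\pi}_{s_{k+1}}+\mu_{s_k}P^\star\big(V^\star_{s_{k+1}}-V^{\widehat\pi}_{s_{k+1}}\big)\le2\xi_k+Ce_{k+1}.$$
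The first term is bounded using $\pi^\star\in\Pi$, and the second using coverage and $V^\star\ge V^{\widehat\pi}$. Hence $e_1\le\sum_k2\xi_kC^{k-1}\le\varepsilon$.

Each block has $A^{L_k}\xi_k^{-2}\le4AH^2e^X/\varepsilon^2$. Summing over the blocks, with failure probability $\delta/H$ for each, proves the theorem. ∎

## 4 Lower Bounds under Pushforward Concentrability

One construction proves both parts of Theorem 3. Li's lock carries its outcome to the last layer on two absorbing tracks. We instead pay a noisy reward at the end of every block. This leaves only three latent states, and the noise hides the short blocks near the horizon.

**Lower bound construction.** Fix a rational $C_0\ge3$, a probability $p$, and positive block lengths $L_1\ge\dots\ge L_K=1$ such that
$$\sum_kL_k\le H,\qquad A^{L_1}\ge16,\qquad pL_1\le1/12.\tag{12}$$
The blocks occupy the first $\sum_kL_k$ layers. An instance has a key $\theta\in\mathcal A^{L_1}$, and the *correct* action at the $i$-th layer of any block is $\theta_i$. The open-loop policy $\pi^\theta$ plays the correct actions, followed by a fixed action after the last block. Let $\Pi=\{\pi^\theta\}_\theta$.

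The latent states are real ($\mathsf R$), decoy ($\mathsf D$) and neutral ($\mathsf N$). The initial state is $\mathsf R$. At layers $h\ge2$, the reset gives these states the probabilities
$$\mu_{\rm lat}=(1/C_0,\ 1-2/C_0,\ 1/C_0).$$
At each step, with probability $p$, a *refresh* draws the next state from $\mu_{\rm lat}$. Otherwise the transition is as follows:

- a correct action before the last layer of a block preserves the state;
- a correct action at the last layer of a block sends both $\mathsf R$ and $\mathsf D$ to $\mathsf R$;
- in every other case the next state is $\mathsf N$.

Every state has reset mass at least $1/C_0$, so the pushforward concentrability is at most $(1-p)C_0+p$.

For the rewards, put $w_1=3\varepsilon/2$, $w_{K+1}=0$, and
$$w_{k+1}=\frac{(1-p)^{-L_k}w_k}{C_0-1}\ \ (k<K),\qquad\Delta_k=(1-p)^{1-L_k}w_k-(1-p)w_{k+1},\qquad b_k=4\Delta_k+\frac1{10K}.$$
For $k<K$ we have $\Delta_k=(C_0-2)(1-p)w_{k+1}$. Rewards are paid only at the last layer of each block. In block $k$ the reward is $b_k\cdot\mathrm{Ber}(1/2+z/b_k)$, where the *shift* is
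$$z=\begin{cases}\Delta_k&\text{at }\mathsf R\text{ with the correct action},\\-(1-p)w_{k+1}&\text{at }\mathsf D\text{ with the correct action},\\0&\text{otherwise.}\end{cases}$$
Thus $|z|\le\Delta_k\le b_k/4$. For $k<K$, the shift has mean zero under $\mu_{\rm lat}$, whichever action is played.

By (12), $(1-p)^{-L_k}\le12/11$, so $w_{k+1}\le\frac6{11}w_k$ and $\Delta_k\le2w_k$. Moreover,
$$\sum_k\Delta_k\le w_1+\tfrac1{11}\sum_kw_k\le\tfrac65w_1 .$$
Since $\varepsilon\le1/8$, the total reward is at most $\sum_kb_k\le1$.

Layer $1$ has a single observation. Every later layer has $S$ observations, partitioned among the latent states in the proportions $\mu_{\rm lat}$. A latent state emits uniformly from its part. The reset is therefore uniform on the observations, and the concentrability is unchanged. The family contains one MDP for every key and every choice of partitions.

**Realizability.** Under $\pi^\theta$, at the $i$-th layer of block $k$, the states $\mathsf D$ and $\mathsf N$ have equal values, and the value of $\mathsf R$ is larger by $(1-p)^{1-i}w_k$. This follows by backward induction. A refresh contributes equally to every state and action. At the end of the block, the excess over $\mathsf N$ is $\Delta_k+(1-p)w_{k+1}$ for $\mathsf R$ and $-(1-p)w_{k+1}+(1-p)w_{k+1}=0$ for $\mathsf D$. Each earlier step multiplies the excess by $1-p$.

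A wrong action has the value of $\mathsf N$. Hence $\pi^\theta$ is greedy for its own value function, and is optimal from every state.

**Why resets reveal little about the key.**

**Lemma 9.** *For sufficiently large $S$, an algorithm as in Theorem 3 needs*
$$N=\Omega\Big(\Big(K^2\sum_{k=1}^Kw_k^2A^{-L_k}\Big)^{-1}\Big)$$
*trajectories on this family.*

*Proof.* If a policy errs in block $1$ and no refresh occurs there, it loses at least $w_1=3\varepsilon/2$. A refresh occurs there with probability at most $1/12$. So an $\varepsilon$-optimal policy plays $\theta$ throughout block $1$ with probability at least $1-2/3-1/12=1/4$.

Draw the key and the partitions uniformly. After the algorithm stops, run its output once through block $1$, without revealing the reward. Let $E$ be the event that this run plays $\theta$. Then $\Pr(E)\ge1/8$.

*Removing the observations.* Generate each layer's partition by applying a random permutation to a fixed partition. An emission draws an index from the appropriate fixed part and shows its image. Each layer is visited at most $N+1$ times. At any visit, the index repeats an earlier one with probability at most $NC_0/S$. The image of a new index is uniform over the unused labels, which is within total variation $N/S$ of uniform.

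We can therefore couple the experiment with one in which all labels are independent and uniform. The coupling fails with probability at most $H(N+1)^2(C_0+1)/S$. Choose $S$ so that this is at most $1/32$ for every $N$ up to the claimed bound. In the new experiment the labels are just part of the learner's randomness. Let $\mathbb P_\theta$ be its law under key $\theta$. The average of $\mathbb P_\theta(E)$ is at least $3/32$.

*Bounding the information in the rewards.* Consider the reward of block $k$ in some episode. We claim that its shift has conditional mean zero given the observed history, unless the episode has played all $L_k$ actions of that block correctly.

For $k=K$ this is immediate, because $L_K=1$. For $k<K$, condition also on the last layer of the block at which the state was drawn from $\mu_{\rm lat}$, by a reset or a refresh.

- If there is such a layer, no informative observation has been made since, so the state there still has law $\mu_{\rm lat}$. If some action from that layer on is wrong, the shift is zero. If none is wrong, the shift has mean zero.
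- If there is no such layer, the episode has traversed the whole block. Any wrong action then makes the shift zero.

This proves the claim.

Let $\mathbb P_0$ be the law of the experiment in which all shifts are zero. It does not depend on $\theta$. Under $\mathbb P_0$, and on average over $\theta$, an episode plays all of block $k$ correctly with probability at most $A^{-L_k}$. Likewise, $E$ has probability $A^{-L_1}\le1/16$.

For $|x|\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. The chain rule now gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4N\sum_k(\Delta_k/b_k)^2A^{-L_k}\le1600NK^2\sum_kw_k^2A^{-L_k}.$$
On the other hand, the event $E$ shows that the average total variation distance is at least $1/32$. By the inequalities of Pinsker and Jensen, the left side is at least $1/512$. ∎

**Proof of Theorem 3(a).** Take $p=0$. For rational $C_0\in[3,C]$, put
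$$c=\ln(C_0-1),\qquad X=2\sqrt{Hc\ln A},\qquad Y=X-\ln A-2c .$$
By continuity we can choose $C_0$ so that
$$e^Y\ge\frac{e^{2\sqrt{H\ln A\ln(C-1)}}}{AC^2}\ge16 .$$
Let $K=1+\lceil Y/(2c)\rceil$, let $L_k=\lceil(Y-2(k-1)c)/\ln A\rceil$ for $k<K$, and let $L_K=1$.

For $k<K$ we have $1\le L_k<(X-2kc)/\ln A$. Comparison with an integral gives $\sum_{k<K}L_k<X^2/(4c\ln A)=H$. Also $A^{L_1}\ge e^Y$. So (12) holds and $K\le H$.

Since $w_k=w_1e^{-(k-1)c}$, every $k\le K$ satisfies $w_k^2A^{-L_k}\le w_1^2e^{-Y}$. Lemma 9 gives $N=\Omega(e^Y/(H^3\varepsilon^2))$. ∎

**Proof of Theorem 3(b).** Take $C_0=3$ and $p=(3-C)/2$, so that $(1-p)C_0+p=C$. Let $K=L$, with $L_k=L$ for $k<K$ and $L_K=1$. The definition of $L$ ensures (12). Since $w_k\le(6/11)^{k-1}w_1$,
$$\sum_kw_k^2A^{-L_k}\le2w_1^22^{-L}+w_1^2(6/11)^{2(L-1)}\le4w_1^22^{-L}.$$
Lemma 9 gives $N=\Omega(2^L/(L^2\varepsilon^2))$. ∎
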